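\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\allowdisplaybreaks

\begin{document}

\title{A cube-root law for the critical step-size of variance-reduced gradient tracking in non-convex optimization over sparse expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constants, the step-sizes for which GT-VR converges on $L$-smooth non-convex finite sums. GT-VR is a gradient tracking algorithm in which each of $n$ agents refreshes an SVRG snapshot independently with probability $P$. We consider doubly stochastic weights with radius at most $\rho_0<1$ and $\|W^2\|_F^2\ge h_0n$, which covers bounded-degree expanders. All constants depend only on $\rho_0$ and $h_0$. Let $\Gamma=(P\min\{1,nP\})^{1/3}$. If the step-size satisfies $\eta L\le c\Gamma$, then GT-VR, started from a common point, has an $\mathcal O(1/k)$ rate on every problem. If $\eta L\ge C\Gamma$, there is a finite-dimensional problem, bounded below and with identical local costs, on which the cost of the iterates tends to $+\infty$ with probability at least $0.99$. For $n\ge1/P$ the critical step-size thus has order $P^{1/3}/L$, which exceeds the order $P^{1/2}/L$ suggested by existing analysis. We also find the worst-case constant in the $\mathcal O(1/k)$ rate. With $M$ samples split equally, at least two per agent, the best gradient complexity of GT-VR as $\epsilon\to0$ has order $(M^{2/3}+\sqrt{nM})\epsilon^{-1}$.
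\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed finite-sum optimization, agents minimize an average of sample costs while exchanging information only with their neighbors. Two errors separate a local stochastic gradient from the global gradient. Gradient tracking \cite{augdgm,next} removes the error due to differences between agents. Variance reduction, such as SVRG \cite{svrg} and its loopless version \cite{hofmann,lsvrg}, removes the error due to sampling. For non-convex costs, the two techniques are combined in D-GET \cite{dget}, GT-SARAH \cite{gtsarah}, GT-SAGA \cite{gtsaga} and GT-VR \cite{gtvr}.

GT-VR, due to Jiang, Zeng, Sun and Chen \cite{gtvr}, lets every agent recompute its full local gradient with probability $P$ at each iteration. Their theorem gives an $\mathcal O(1/k)$ rate without steady-state error under three conditions. The network radius must satisfy $\rho^2<1/3$, the step-size $\eta$ must be below $1/(6L)$ and two further bounds, and $P$ must exceed a threshold that is larger than $1/2$. The last condition makes an iteration about as expensive as a pass over all the data. It is therefore natural to ask how small $P$ can be, and which step-sizes then remain admissible.

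Related algorithms suggest an answer. Centralized SVRG-type methods with batch size $n$ converge when $\eta L$ is at most of order $\min\{1,(nP^2)^{1/3}\}$ \cite{reddi,allenzhu,liunified}. The closest decentralized result is that of Xin, Khan and Kar for GT-SAGA \cite{gtsaga}, where $P$ is replaced by the inverse of the local sample size. For a fixed network radius, they allow $\eta L$ of order $\min\{(nP^2)^{1/3},P^{1/2}\}$. These conditions are only sufficient. On the negative side, the optimal gradient complexity over all algorithms is now known \cite{page,peng}, but it does not locate the stability region of a given algorithm. Sharp results on gradient tracking itself include rates for the deterministic strongly convex case \cite{tian} and the steady-state disagreement caused by persistent noise \cite{alghunaim}. We are not aware of a matching necessary condition on the step-size of a variance-reduced method for non-convex problems.

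This paper makes three contributions. The constants depend only on a bound $\rho_0<1$ on the radius and on the constant $h_0$ of Assumption~\ref{as2}.
\begin{itemize}
\item[(1)] We prove the $\mathcal O(1/k)$ rate for every $P\in(0,1]$ whenever $\eta L\le c\,(P\min\{1,nP\})^{1/3}$ and the agents start from a common point. In particular, the term $P^{1/2}$ is not a limit of convergence for GT-VR. It can be replaced by $P^{1/3}$.
\item[(2)] We prove that this range is optimal up to a constant on every network that satisfies Assumptions~\ref{as1} and~\ref{as2}. Beyond it, there is a problem on which the algorithm converts its own sampling noise into uphill motion and never stops climbing. On these networks, adding agents beyond $n=1/P$ does not enlarge the range.
\item[(3)] On the same networks, we determine the worst-case constant in the rate. This gives the best gradient complexity that GT-VR can attain for any constant $\eta$ and $P$.
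\end{itemize}

The convergence proof uses a cost function smoothed by the disagreement between agents. The view of noise or disagreement as smoothing appears in \cite{kleinberg,zhu}, and averaging over a fast variable is classical \cite{kushner}. The two divergent examples adapt mechanisms from the physics of Brownian motors: the kicked ratchet \cite{reimann} and transport by state-dependent temperature \cite{buttiker,landauer}. Those models have an external source of noise. Here the noise vanishes when the iterates stop, so the motion has to generate the noise that sustains it. This balance produces the cube root.

Section~\ref{s2} collects notation and probabilistic tools, and Section~\ref{s3} describes the problem and the algorithm. The results are stated in Section~\ref{s4} and analyzed in Section~\ref{s5}. Section~\ref{s6} concludes, and the appendix proves three propositions.

\section{Notations and Preliminaries}\label{s2}

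\subsection{Mathematical notations}
The Euclidean norm of $x\in\R^d$ is $|x|$. For a stack $\bx=(x_1,\dots,x_n)$ of local vectors we write
$$\bar x=\avg x_i,\qquad |\bx|^2=\avg|x_i|^2 .$$
A single vector that is subtracted from a stack is subtracted from each entry. Matrices of size $n\times n$ act on the agent index. Their spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $J=\mathbf 1\mathbf 1^T/n$. For a random vector or stack, $\|X\|_2=(\E|X|^2)^{1/2}$. The indicator of an event $A$ is $\mathbb I_A$. The positive constants $c,C$ may change from line to line. They depend only on $\rho_0$ and, where Assumption~\ref{as2} is used, on $h_0$.

\subsection{Stochastic theory}
We use two standard inequalities \cite{blm}. Let $T$ be a vector-valued function of independent variables, and let $T^{(j)}$ be its value after the $j$th variable is resampled. The Efron--Stein inequality gives
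$$\E|T-\E T|^2\le\sum\nolimits_j\E|T-T^{(j)}|^2 .$$
For independent uniform signs $\sigma_j$, the Khintchine inequality says that the first, second and fourth moment norms of $\sum_j\sigma_j\alpha_j$ are all within absolute constant factors of $(\sum_j|\alpha_j|^2)^{1/2}$.

\begin{lemma}\label{lln}
Let $Z^k$ be a real process with bounded increments, adapted to $(\F_k)$. Suppose that $\E[Z^{k+1}-Z^k\mid\F_{k-k_1}]\ge\delta$ for some $k_1$ and all $k>k_1$. Then $\liminf_kZ^k/k\ge\delta$ almost surely.
\end{lemma}
\begin{proof}
Along each residue class of $k$ modulo $k_1+1$, the increments minus these conditional means are bounded martingale differences. Apply the strong law of large numbers to each class.
\end{proof}

\section{Problem Description and Distributed Solver}\label{s3}
The agents solve
\begin{equation}\label{prob}
\min_{x\in\R^d}f(x)=\avg f_i(x),\qquad f_i=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j},
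\end{equation}
with $M=\sum_im_i$ samples in total. GT-VR \cite{gtvr} starts with $\tau_i^1=x_i^1$ and $y_i^1=v_i^1=\nabla f_i(x_i^1)$. For $k\ge1$ it sets
\begin{align}
\bx^{k+1}&=W(\bx^k-\eta\by^k),\label{xup}\\
\by^{k+1}&=W(\by^k+\bv^{k+1}-\bv^k),\label{yup}
\end{align}
where $\bv^k$ is formed as follows for $k\ge2$. Agent $i$ tosses a coin. With probability $P$ it \emph{refreshes} its snapshot by $\tau_i^k=x_i^k$, and otherwise it keeps $\tau_i^k=\tau_i^{k-1}$. It then draws a uniform sample $s_i^k$ and computes
$$v_i^k=\nabla f_{i,s_i^k}(x_i^k)-\nabla f_{i,s_i^k}(\tau_i^k)+\nabla f_i(\tau_i^k).$$
An iteration costs $PM+2n$ component gradients in expectation.

Let $\F_k$ be generated by the coins up to time $k$ and the samples before time $k$. With $\phi_{i,j}=\nabla f_{i,j}-\nabla f_i$, the \emph{noise} is
\begin{equation}\label{noise}
\xi_i^k=v_i^k-\nabla f_i(x_i^k)=\phi_{i,s_i^k}(x_i^k)-\phi_{i,s_i^k}(\tau_i^k).
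\end{equation}
The formula also holds for $k=1$ with a dummy sample. Given $\F_k$, the $\xi_i^k$ are independent and have mean zero. Since $\bar y^k=\bar v^k$,
\begin{equation}\label{mean}
\bar x^{k+1}=\bar x^k-\frac\eta n\sum_{i=1}^n\nabla f_i(x_i^k)-\eta\bar\xi^k .
\end{equation}
The \emph{age} $A_i^k$ is the time since the last refresh, so $\tau_i^k=x_i^{k-A_i^k}$. For $l<k-1$, the event $\{A_i^k=l\}$ has probability $P(1-P)^l$ and is independent of $\bx^{k-l}$.

\begin{remark}
The estimator $v_i^k$ is described as biased in \cite{gtvr}. It is conditionally unbiased, because $s_i^k$ is independent of $x_i^k$ and $\tau_i^k$. Our proofs do not rely on any result of \cite{gtvr}.
\end{remark}

\section{Convergence and Divergence Results}\label{s4}

\begin{assumption}\label{as1}
\begin{itemize}
\item[(1)] Each $\nabla f_{i,j}$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.
\item[(2)] $W$ is non-negative and doubly stochastic, and its radius $\rho=\|W-J\|$ is at most $\rho_0\in(0,1)$.
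\item[(3)] All coins and samples are independent, and all agents start at the same point $x^1$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as2}
$\|W^2\|_F^2\ge h_0n$ for a constant $h_0\in(0,1]$.
\end{assumption}

Assumption~\ref{as2} is used only for negative results. It says that two rounds of mixing do not average out the local noise. It holds with $h_0=D^{-2}$ if every row of $W$ has at most $D$ non-zero entries, and with $h_0=w^4$ if every self-weight is at least $w$. Define
\begin{gather*}
\Gamma=\big(P\min\{1,nP\}\big)^{1/3},\qquad\Delta=f(x^1)-f^*,\\
R_0=\sum_{i=1}^n|\nabla f_i(x^1)-\nabla f(x^1)|^2 .
\end{gather*}

\begin{theorem}\label{th1}
There are $c,C>0$ such that, under Assumption~\ref{as1}, every $P\in(0,1]$ and $0<\eta L\le c\Gamma$ give
\begin{equation}\label{rate}
\sum_{k=1}^\infty\E|\nabla f(\bar x^k)|^2\le C\Big[\frac\Delta\eta\Big(1+\frac{(\eta L)^4}{P^2}\Big)+\frac{R_0}n\Big].
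\end{equation}
Moreover, $\sum_k\E|\bx^k-\bar x^k|^2$ and $\sum_k\E|\by^k-\nabla f(\bar x^k)|^2$ are finite, and $f(\bar x^k)$ converges almost surely.
\end{theorem}

\begin{theorem}\label{th2}
There is $C>0$ with the following property. Let $W$ satisfy Assumption~\ref{as1}(2) and, if $nP>1$, Assumption~\ref{as2}. If $\eta L\ge C\Gamma$, then there is a finite-dimensional problem satisfying Assumption~\ref{as1}, with $f_1=\dots=f_n$, on which
$$\liminf_{k\to\infty}\frac{f(\bar x^k)}k>0\quad\text{and}\quad\inf_k|\nabla f(\bar x^k)|>0$$
with probability at least $0.99$.
\end{theorem}

The problem in Theorem~\ref{th2} does not depend on a time horizon. If $nP>1$, it has at most four variables and two samples per agent. If $nP\le1$, it has $\mathcal O(1/\Gamma)$ samples per agent and $\mathcal O(n/\Gamma)$ variables.

\begin{remark}
Under both assumptions, the largest step-size that is safe for all problems is $\Theta(\Gamma/L)$. The conditions $\rho^2<1/3$ and $P>1/2$ are thus unnecessary for convergence. On the other hand, the choice $\eta=1/(6L)$ discussed in \cite{gtvr} requires $P\ge c$, however many agents there are. An iteration then costs $\Omega(M)$ gradients.
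\end{remark}

The next result shows that the dependence of \eqref{rate} on $\eta$ and $P$ cannot be improved.

\begin{theorem}\label{th3}
There are $c,C>0$ with the following property. Let $W$ satisfy Assumptions~\ref{as1}(2) and~\ref{as2}, and let $m_i=m\ge2$, $\Delta>0$ and $\eta L\le3$. For every $K\ge C(1/P+1/(\eta L))$ there is a problem on $\R^3$ satisfying Assumption~\ref{as1}, with gap $\Delta$ and $f_1=\dots=f_n$ convex, such that
$$\sum_{k=1}^K\E|\nabla f(\bar x^k)|^2\ge\frac{c\Delta}\eta\Big(1+\frac{(\eta L)^3}{nP^2}+\frac{(\eta L)^4}{P^2}\Big).$$
\end{theorem}

As in \cite{gtvr}, accuracy $\epsilon$ is achieved in $K$ iterations if $\frac1K\sum_{k\le K}\E|\nabla f(\bar x^k)|^2\le\epsilon$.

\begin{corollary}\label{cor}
Let Assumption~\ref{as1} hold, with $m_i=m\ge2$.
\begin{itemize}
\item[(1)] With $P=1/m$ and $\eta L=c\min\{m^{-1/2},(n/m^2)^{1/3}\}$, GT-VR achieves accuracy $\epsilon$ with
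$$\mathcal O\big(M+[(M^{2/3}+\sqrt{nM})L\Delta+R_0]\epsilon^{-1}\big)$$
component gradients in expectation.
\item[(2)] Under Assumption~\ref{as2}, for every fixed $\eta$ and $P$ and all sufficiently small $\epsilon$, a guarantee of accuracy $\epsilon$ requires $\Omega((M^{2/3}+\sqrt{nM})L\Delta\epsilon^{-1})$ component gradients in expectation, even if $R_0=0$.
\end{itemize}
\end{corollary}

\begin{remark}
For $n\ge1/P$ and small $P$ there are three regimes. Up to $\eta L\approx P^{1/2}$, the worst-case rate is that of gradient descent with step-size $\eta$. Between $P^{1/2}$ and $P^{1/3}$, the algorithm still converges on every problem, but the worst-case constant grows with $\eta$. Beyond $P^{1/3}$ it can diverge. The order in Corollary~\ref{cor}(1) agrees with the one known for GT-SAGA \cite{gtsaga}, and part (2) shows that GT-VR cannot do better.
\end{remark}

\section{Theoretical Analysis}\label{s5}
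The analysis has three steps. We first show that a smoothed cost decreases over blocks of iterations. We then construct two problems on which noise drives the iterates uphill. Finally we compute the constant in the rate. All three steps use the following formula for the disagreement $\be^k=\bx^k-\bar x^k$. Put
$$V=W-J,\qquad C_l=lV^{l+1}-(l-1)V^l\quad(l\ge1).$$

\begin{lemma}\label{dis}
Fix a stack $\bv^\circ$, and let $\delta^k=\bv^k-\bv^\circ$ and $\omega^k=\by^k-W\bv^k+V\bv^\circ$. Then
\begin{align}
\be^{k+r}&=V^r\be^k-\eta rV^r\omega^k-\eta\sum_{l=1}^rC_l\delta^{k+r-l},\label{eform}\\
\omega^{k+r}&=V^r\omega^k+\sum_{l=1}^rV^{l-1}(V^2-V)\delta^{k+r-l}.\label{oform}
\end{align}
Also $C_l\mathbf1=0$, $\|C_l\|\le2l\rho_0^l$ and
\begin{equation}\label{col}
\max_i\sum\nolimits_j|(C_l)_{ji}|\le Cl\,n^{1/3}\rho_0^{2l/3}.
\end{equation}
\end{lemma}
\begin{proof}
The stack $\omega^k$ has average zero, so \eqref{xup} and \eqref{yup} give
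\begin{align*}
\be^{k+1}&=V\be^k-\eta V\omega^k-\eta V^2\delta^k,\\
\omega^{k+1}&=V\omega^k+(V^2-V)\delta^k.
\end{align*}
Induction yields \eqref{eform} and \eqref{oform}. A column of $V^l=W^l-J$ has $\ell_1$-norm at most $\min\{2,\sqrt n\rho_0^l\}\le2^{1/3}(\sqrt n\rho_0^l)^{2/3}$. This gives \eqref{col}.
\end{proof}

\subsection{Convergence below the critical step-size}
By scaling, let $L=1$, and write $a=\eta$. Set
\begin{gather*}
B=\lceil1/(80a)\rceil,\qquad h=aB,\qquad p=1-(1-P)^B,\\
\kappa^2=a^4+a^2p+a/n .
\end{gather*}
For $a\le1/80$ we have $h\in[1/80,1/40]$. Since $p\ge\frac12\min\{1,PB\}$,
\begin{equation}\label{pbound}
1/p\le2+160a/P .
\end{equation}
Hence $a^2/p\le C(a^2+a^3/P)$ and $a/(np^2)\le C(a+a^3/(nP^2))$. If $a\le c\Gamma$ with $c$ small, then $\vartheta=\kappa/p$ is as small as we wish. So are $a^2/p\le\vartheta$ and $a$.

Fix a point $x$ and snapshots $\tau$. The disagreement produced by noise frozen at $(x,\tau)$ is
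\begin{equation}\label{zeta}
\zeta(x,\tau)=-a\sum_{l\ge1}C_l\hat\xi^{(l)},
\end{equation}
where $\hat\xi^{(l)}_i=\phi_{i,j}(x)-\phi_{i,j}(\tau_i)$ and $j$ is an auxiliary uniform sample, independent for each $(i,l)$. Averaging over these samples, define
$$\Phi=\E\avg f_i(x+\zeta_i),\qquad g=\E\avg\nabla f_i(x+\zeta_i).$$
Let $D=|\tau-x|$. Since $\E\zeta=0$ and $\|\zeta\|_2\le CaD$,
\begin{equation}\label{close}
|\Phi-f(x)|\le Ca^2D^2,\qquad|g-\nabla f(x)|\le CaD .
\end{equation}

Divide time into blocks of length $B$. Consider one block, number its times $r=0,\dots,B$, and condition on the history at its start. Put $x=\bar x^0$ and $\tau=\tau^0$, and take $v_i^\circ=\nabla f_i(x)$ in Lemma~\ref{dis}. Define
$$Y=|\be^0|/a+|\omega^0|,\quad\Lambda=D+Y,\quad X=\max_{0\le r\le B}\|\bar x^r-x\|_2 .$$
A subscript $+$ denotes the same quantity for the next block.

\begin{proposition}\label{block}
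If $\vartheta$ is sufficiently small, then
\begin{align}
X&\le2h|g|+C\kappa\Lambda,\label{b1}\\
\E D_+^2&\le(1-p/2)D^2+Cpa^2\Lambda^2+CX^2/p,\label{b2}\\
\|Y_+\|_2&\le C(aY+D+X),\label{b3}\\
\E\Phi_+&\le\Phi-\tfrac h4|g|^2+C\kappa^2\Lambda^2 .\label{b4}
\end{align}
Moreover, $\|\be^r\|_2/a$ and $\|\by^r-\nabla f(\bar x^r)\|_2$ are at most $C(\Lambda+X)$ throughout the block.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap1}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th1}:}
\begin{proof}
Index the blocks by $b\ge0$. Initially $D_0=0$, $Y_0^2=R_0/n$ and $\Phi_0=f(x^1)$. Fix $N$, and put
$$\mathcal G=\sum_{b<N}\E|g_b|^2,\quad\mathcal X=\sum_{b<N}\E X_b^2,\quad\mathcal L=\sum_{b\le N}\E\Lambda_b^2 .$$
These sums are finite. By \eqref{b1}, $\mathcal X\le C(\mathcal G+\kappa^2\mathcal L)$. Summing \eqref{b2} gives
\begin{equation}\label{Dsum}
\E D_N^2+\frac p2\sum_{b<N}\E D_b^2\le Cpa^2\mathcal L+C\mathcal X/p .
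\end{equation}
Together with the sum of the squares of \eqref{b3}, this yields $\mathcal L\le C(Y_0^2+a^2\mathcal L+\mathcal X/p^2)$. Since $a$ and $\kappa/p$ are small,
\begin{equation}\label{Lsum}
\mathcal L\le C(Y_0^2+\mathcal G/p^2).
\end{equation}
Now sum \eqref{b4}, and bound $\Phi_N$ from below by \eqref{close}. With \eqref{Dsum} and \eqref{Lsum}, we obtain
\begin{align*}
\mathcal G&\le C(\Delta+a^2\E D_N^2+\kappa^2\mathcal L)\\
&\le C(\Delta+\vartheta\mathcal G+\kappa^2\mathcal L)\le C(\Delta+\kappa^2Y_0^2+\vartheta\mathcal G).
\end{align*}
Therefore, uniformly in $N$,
$$\mathcal G\le C(\Delta+\kappa^2Y_0^2),\qquad\mathcal L\le C(Y_0^2+\Delta/p^2).$$
Within a block, $\|\nabla f(\bar x^r)\|_2\le|g|+CaD+X$ by \eqref{close}. Hence
\begin{align*}
\sum_{k\le NB}\E|\nabla f(\bar x^k)|^2&\le CB\big(\mathcal G+(a^2+\kappa^2)\mathcal L\big)\\
&\le\frac Ca\Big(\Delta+\frac{a^2\Delta}{p^2}+(a^2+\kappa^2)Y_0^2\Big).
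\end{align*}
Using \eqref{pbound} and $a^2+\kappa^2\le4a$ gives \eqref{rate}.

The other two sums are finite by the last statement of Proposition~\ref{block}. Also $\sum_k\E|\bar x^{k+1}-\bar x^k|^2\le4B\sup_N\mathcal X<\infty$. Smoothness and the Cauchy--Schwarz inequality now give $\sum_k\E|f(\bar x^{k+1})-f(\bar x^k)|<\infty$. Thus $f(\bar x^k)$ converges almost surely.
\end{proof}

\subsection{Divergence above the critical step-size}
In both examples, one coordinate $t$ slides down a constant slope. The distance traveled since the last refresh produces noise, and the noise lifts other coordinates by more than $t$ descends. The next lemma guarantees a supply of noise. Let $p_*=e^{-7}/20$.

\begin{lemma}\label{phase}
Let $\theta^k$ be a real function of $\bx^k$, and let $P\le0.1$ and $k>1+7/P$. Suppose that, conditionally on all coins,
$$\|\theta^{r+l}-\theta^r-Pl\|_2\le\varepsilon\quad\text{for }k-7/P\le r\le r+l\le k .$$
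If $\varepsilon$ is below an absolute constant, then with probability at least $p_*$ the age $A=A_i^k$ satisfies $A\le7/P$ and
$$|\sin\theta^k-\sin\theta^{k-A}|\in[0.39,0.61].$$
The same holds conditionally on $\F_{k'}$ for $k'<k-7/P$, if the hypothesis does.
\end{lemma}
\begin{proof}
Let $l_1=\lfloor7/P\rfloor$ and $\theta_*=\theta^{k-l_1}+Pl_1$. This variable is independent of the coins at times $k-l_1,\dots,k$. The function $s\mapsto|\sin\theta_*-\sin(\theta_*-s)|$ is $1$-Lipschitz, vanishes at $0$, and reaches $1$ on $[0,2\pi]$. It therefore lies in $[0.4,0.6]$ on a subinterval of length $0.2$.

This subinterval contains at least $0.1/P$ points $Pl$, and each has $\Pr(A=l)\ge Pe^{-7}$. Thus $PA$ falls in it with probability at least $2p_*$. On $\{A\le l_1\}$, the error $|\theta^k-\theta_*|+|\theta^{k-A}-\theta_*+PA|$ has $L^2$-norm at most $2\varepsilon$. It exceeds $0.01$ with probability at most $4\cdot10^4\varepsilon^2\le p_*$.
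\end{proof}

We call a finite sum a \emph{motor for the step-size $a$} if the following hold.
\begin{itemize}
\item Every local cost equals $F=F_1+F_2$. Here $\nabla F_1$ is bounded, $F_2$ is bounded below, and $\inf|\nabla F|>0$.
\item The gradients of $F_1$, $F_2$ and all $f_{i,j}-F$ are Lipschitz with an absolute constant.
\item GT-VR with $\eta=a$ and $x^1=0$ satisfies, almost surely, $\sup_k|\be^k|<\infty$ and $\liminf_kF_1(\bar x^k)/k>0$.
\end{itemize}

\begin{proposition}\label{m1}
There are constants $K_1,\delta_1>0$ such that, under Assumption~\ref{as1}(2), a motor for $a=(K_1nP^2)^{1/3}$ exists whenever $nP\le1$ and $nP^2\le\delta_1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap2}.
\end{proof}

\begin{proposition}\label{m2}
There are constants $K_2,\delta_2>0$ such that, under Assumptions~\ref{as1}(2) and~\ref{as2}, a motor for $a=(K_2P)^{1/3}$ exists whenever $nP\ge1$ and $P\le\delta_2$.
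\end{proposition}
\begin{proof}
See Appendix~\ref{ap3}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th2}:}
\begin{proof}
If $\Gamma^3\ge\min\{\delta_1,\delta_2\}$, choose $C$ so large that $\eta L\ge3$. Take $f_{i,j}(x)=Lx^2/2$ and $x^1=1$. Then $\bar x^k=(1-\eta L)^{k-1}$, and the claim follows.

Otherwise one of the two propositions gives a motor with $a\le C\Gamma$. Almost surely, the infimum of $F_1$ over all points $x_i^k$ and $\bar x^k$ is finite. Choose $H\ge\sup|\nabla F_1|^2$ so that this infimum exceeds $-H$ with probability at least $0.99$.

Let $\chi$ be the $C^1$ function that is the identity on $[-H,\infty)$, is constant on $(-\infty,-2H]$, and has affine derivative in between. Replace $F_1$ by $\chi\circ F_1$ in all components. The cost is now bounded below, and the components are $L_1$-smooth for an absolute constant $L_1$. On the event just described, the iterates are unchanged, and both conclusions hold.

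Finally, multiply all costs by $a/\eta$. GT-VR with step-size $\eta$ then produces the same iterates. The components are $L$-smooth as soon as $\eta L\ge L_1a$.
\end{proof}

\subsection{The constant in the rate}
\noindent{\bf Proof of Theorem \ref{th3}:}
\begin{proof}
Let $L=1$, $a=\eta$ and $\mu=1/(2aK)\le1/2$. On $x=(t,z,u)$ define
\begin{align*}
f(x)&=\tfrac\mu2t^2+\tfrac18\big(z^2+\tfrac12z|z|+u^2\big),\\
f_{i,j}(x)&=f(x)+\tfrac14\sigma_j\,t(z+u).
\end{align*}
The $\sigma_j$ take the values $1$ and $-1$ equally often, with one value $0$ if $m$ is odd. The function $f$ is convex, and the components are $1$-smooth. Start from $(t_0,0,0)$ with $t_0>0$ and $\mu t_0^2/2=\Delta$. Put $b=\mu t_0/2$, so that $b^2=\Delta/(4aK)$.

The $t$-coordinates obey a linear recursion with zero-mean noise. Hence, conditionally on the coins, $\E t_i^k=(1-a\mu)^{k-1}t_0\ge t_0/2$ for $k\le K$. This gives $\E|\partial_tf(\bar x^k)|^2\ge b^2$, which proves the theorem if $P>1/2$.

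Let $P\le1/2$. The mean of $t_i^k$ decreases by at least $ab$ per iteration, and $\E A_i^k\ge c/P$ for $k\ge1+1/P$. The $z$- and $u$-coordinates of $\xi_i^k$ both equal $\frac14\sigma_{s_i^k}(t_i^k-t_i^{k-A_i^k})$. Calling this number $\gamma_i^k$, we get
$$\E|\gamma_i^k|\ge cab/P\qquad(1+1/P\le k\le K).$$
Since $\bar u^{k+1}=(1-a/4)\bar u^k-a\bar\gamma^k$, orthogonality of the noise gives $\E(\bar u^k)^2\ge ca^3b^2/(nP^2)$ for $K/2\le k\le K$.

Next, $z_i^{k+1}$ is an $\F_k$-measurable term minus $a\sum_j(W^2)_{ij}\gamma_j^k$. Symmetry and the Khintchine and Jensen inequalities give
$$\E|z_i^{k+1}|\ge\frac{ca^2b}P\Big(\sum\nolimits_j(W^2)_{ij}^2\Big)^{1/2}.$$
The rows of $W^2$ have norm at most one. By Assumption~\ref{as2}, the average of these lower bounds over $i$ is thus at least $ca^2b/P$. Now
$$\E\bar z^{k+1}=\Big(1-\frac a4\Big)\E\bar z^k-\frac a{8n}\sum_{i=1}^n\E|z_i^k| .$$
Therefore $\E\bar z^k\le-ca^2b/P$ for $K/2\le k\le K$. Finally, $|\partial_zf|\ge|z|/8$ and $|\partial_uf|=|u|/4$. Summing the three contributions over these $k$ proves the theorem.
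\end{proof}

\noindent{\bf Proof of Corollary \ref{cor}:}
\begin{proof}
The parameters in (1) satisfy $\eta L\le c\Gamma$ and $(\eta L)^4\le P^2$, and an iteration costs $3n$ gradients. Apply \eqref{rate}, and add $M$ for the initialization.

For (2), write $a=\eta L$. The problem $f_{i,j}=Lx^2/2$ with gap $\Delta$ excludes $a>3$ when $\epsilon$ is small. It also forces $K\ge2L\Delta/\epsilon$, so Theorem~\ref{th3} applies for small $\epsilon$. Minimizing its bound over $a$ gives
$$K\ge c\max\{(nP^2)^{-1/3},P^{-1/2}\}L\Delta/\epsilon .$$
Multiply by $PM+2n\ge\max\{n^{1/3}(PM)^{2/3},(nPM)^{1/2}\}$.
\end{proof}

\section{Conclusion}\label{s6}
On networks with radius bounded away from one and non-degenerate mixing, the critical step-size of GT-VR for smooth non-convex problems has order $(P\min\{1,nP\})^{1/3}/L$. Below it, a cost smoothed by the disagreement decreases and the rate is $\mathcal O(1/k)$. Above it, the sampling noise can drive the iterates uphill forever. These results concern GT-VR with constant parameters, and they do not limit other algorithms. The sharp constants and the dependence on the radius as $\rho\to1$ remain open.

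\section{Appendix}

\subsection{Proof of Proposition \ref{block}}\label{ap1}
\begin{proof}
We repeatedly use
\begin{equation}\label{lip}
\frac1{m_i}\sum_{j}|\phi_{i,j}(x)-\phi_{i,j}(x')|^2\le|x-x'|^2 ,
\end{equation}
which holds because a variance is at most a second moment. Let $Z=\max_{r\le B}\|\bx^r-x\|_2$.

(a) \emph{Snapshots and disagreement.} The probability that agent $i$ refreshes at one of the times $1,\dots,r$ is at most $p$, with equality for $r=B$. The event that its last refresh occurs at time $l$ is independent of $\bx^l$. Consequently
\begin{equation}\label{snap}
\begin{aligned}
\|\tau^r-x\|_2&\le D+Z,\qquad\|\tau^r-\tau\|_2\le\sqrt p\,(D+Z),\\
\|\tau^B-x\|_2^2&\le(1-p)D^2+pZ^2 .
\end{aligned}
\end{equation}
Thus $\|\xi^r\|_2\le D+2Z$ and $\|\delta^r\|_2\le D+3Z$. By \eqref{eform}, $\|\be^r\|_2\le Ca(\Lambda+Z)$. Since $a$ is small,
\begin{equation}\label{Z}
Z\le2X+Ca\Lambda,\qquad\|\be^r\|_2\le Ca(\Lambda+X).
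\end{equation}
The tracking bound follows from \eqref{oform} and $\by^r=\omega^r+W\delta^r+\nabla f(x)$.

We have $\|D_+\|_2\le\|\tau^B-x\|_2+X$. Young's inequality with weights $1+p/2$ and $1+2/p$, together with \eqref{snap} and \eqref{Z}, gives \eqref{b2}. Changing $\bv^\circ$ for the next block changes $\omega^B$ by at most $X$ in $L^2$. Since $(B+1)\rho_0^B\le Ca$, Lemma~\ref{dis} gives \eqref{b3}.

(b) \emph{The average moves along $-g$.} For $r\ge0$, let $\hat\xi_i^r=\phi_{i,s_i^r}(x)-\phi_{i,s_i^r}(\tau_i)$. For $r<0$, define it in the same way with auxiliary independent samples. Put
$$\zeta^r=-a\sum_{l\ge1}C_l\hat\xi^{r-l},\qquad G^r=\avg\nabla f_i(x+\zeta_i^r).$$
Each $\zeta^r$ has the law \eqref{zeta}, so $\E G^r=g$. By \eqref{lip} and \eqref{snap}, $\|\delta^r-\hat\xi^r\|_2\le3Z+\sqrt pD$. Then \eqref{eform} gives
\begin{equation}\label{ghost}
\|\be^r-\zeta^r\|_2\le Ca\big[(r+1)\rho_0^r\Lambda+Z+\sqrt pD\big].
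\end{equation}
By \eqref{mean}, $x-\bar x^r-arg$ is the sum of
\begin{align*}
T_1&=a\sum_{l<r}\Big(\avg\nabla f_i(x_i^l)-G^l\Big),\\
T_2&=a\sum_{l<r}(G^l-g),\qquad T_3=a\sum_{l<r}\bar\xi^l ,
\end{align*}
where the sums start at $l=0$. From \eqref{Z} and \eqref{ghost},
$$\|T_1\|_2\le hX+C(aX+a^2\Lambda+a\sqrt p\,\Lambda).$$
Orthogonality of the noise gives $\|T_3\|_2\le C\sqrt{a/n}\,(X+\Lambda)$.

For $T_2$ we use the Efron--Stein inequality. Resampling the sample of agent $i$ at time $j<B$ changes $\hat\xi_i^j$ by at most $\sqrt2|\tau_i-x|$ in $L^2$. By \eqref{col}, it changes $T_2$ by at most
$$\frac{Ca^2}{n}\,|\tau_i-x|\;n^{1/3}\sum_{l\ge\max\{1,-j\}}l\rho_0^{2l/3}$$
in $L^2$. Summing the squares over $i$ and $j$ gives
$$\|T_2\|_2^2\le Ca^4Bn^{-1/3}D^2\le Ca^3n^{-1/3}D^2\le C\kappa^2D^2 .$$
The last step uses $a^3n^{-1/3}=(a^4)^{2/3}(a/n)^{1/3}$.

Let $R=\max_{r\le B}\|\bar x^r-x+arg\|_2$. We have shown that $R\le(h+C\sqrt a)X+C\kappa\Lambda\le2hX+C\kappa\Lambda$. Also $X\le h|g|+R$. Hence
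\begin{equation}\label{R}
R\le3h^2|g|+C\kappa\Lambda ,
\end{equation}
and \eqref{b1} follows.

(c) \emph{Descent of $\Phi$.} Construct $\zeta=\zeta(x,\tau)$ and $\zeta_+=\zeta(x_+,\tau_+)$ from the same auxiliary samples, independent of the block. Let $\gamma_i=\nabla f_i(x+\zeta_i)-\nabla f_i(x)$, so that $|\gamma|\le|\zeta|$. Write $\langle\cdot,\cdot\rangle$ also for the normalized inner product of stacks. Both $\zeta$ and $\zeta_+$ have mean zero given the block. Smoothness therefore gives
\begin{equation}\label{desc}
\begin{aligned}
\E\Phi_+-\Phi\le{}&\langle g,\E(x_+-x)\rangle+X^2\\
&+\E\langle\gamma,\zeta_+-\zeta\rangle+\|\zeta_+-\zeta\|_2^2 .
\end{aligned}
\end{equation}
The first term is at most $-h|g|^2+|g|R$.

Let $I$ be the set of agents that refresh in the block, and let $\zeta^I$ be the part of \eqref{zeta} generated by these agents. Write $\zeta_+-\zeta=-\zeta^I+\zeta'$. Then $\zeta'$ has the form \eqref{zeta}, with noise
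$$\phi_{i,j}(x_+)-\phi_{i,j}(x)+\mathbb I_{\{i\in I\}}\big(\phi_{i,j}(x)-\phi_{i,j}(\tau_{+,i})\big).$$
By \eqref{lip} and the argument for \eqref{snap},
\begin{align*}
\|\zeta'\|_2&\le Ca(X+\sqrt pZ)\le Ca(X+\kappa\Lambda),\\
\|\zeta^I\|_2&\le Ca\sqrt pD\le C\kappa\Lambda .
\end{align*}
The set $I$ is independent of the auxiliary samples and contains each agent with probability $p$. It follows that
$$|\E\langle\gamma,\zeta^I\rangle|=p\,|\E\langle\gamma,\zeta\rangle|\le Cpa^2D^2\le C\kappa^2\Lambda^2 .$$
Also $|\E\langle\gamma,\zeta'\rangle|\le Ca^2\Lambda(X+\kappa\Lambda)\le C\kappa\Lambda(X+\kappa\Lambda)$. Substituting in \eqref{desc}, and using \eqref{b1} and \eqref{R}, we obtain
\begin{align*}
\E\Phi_+-\Phi&\le-h|g|^2+|g|R+2X^2+C\kappa^2\Lambda^2\\
&\le-(h-19h^2)|g|^2+C\kappa\Lambda|g|+C\kappa^2\Lambda^2 .
\end{align*}
Since $h\le1/40$, Young's inequality gives \eqref{b4}.
\end{proof}

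\subsection{Proof of Proposition \ref{m1}}\label{ap2}
The following conventions apply here and in Appendix~\ref{ap3}. The term $o(1)$ tends to zero with $\Gamma$, uniformly in $n$ and $W$. To apply Lemma~\ref{lln}, we fix $k$ and condition on $\F_{k-k_1}$. The lag $k_1$ may depend on all parameters, and is so large that geometric transients are negligible on $[k-k_1/2,k]$. All estimates refer to this window and are uniform in the earlier history. Since all $f_i$ agree, Lemma~\ref{dis} with $\bv^\circ=0$ gives
\begin{equation}\label{e0}
\be^k=-a\sum_{l=1}^{k-1}C_l\bv^{k-l}.
\end{equation}

\begin{proof}
(a) \emph{A ratchet.} Let $\beta$ be the $1$-periodic tent function supported on $[0.8,0.9]$ modulo $1$, with peak $20$ at $0.85$. Let $\psi'=2\beta-1$, so that $\psi(z+1)=\psi(z)+1$. Put $T(z)=z-a\psi'(z)$. For small $a$ we have $|T(z)-z|\le0.01$. Call $z$ \emph{settled} if its fractional part is at least $3/4$. Call $\lambda$ \emph{good} if $|\lambda|\in[3/8,5/8]$.

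Let $H(z)=8\int_0^{1/8}\lfloor z-s\rfloor\,ds$. Let $G$ be the continuous $1$-periodic function with slope $1$ on $[-0.01,0.76]$, slope $-77/2$ on $[0.84,0.86]$, and slope $0$ elsewhere. Define $U=H+p_*G/8$. This function is Lipschitz, and $U-\psi$ is bounded. We claim that
\begin{align}
U(T(z))-U(z)&\ge\tfrac{p_*a}8\,\mathbb I_{\{T(z)\text{ unsettled}\}},\label{U1}\\
\tfrac12\big(U(z+\lambda)+U(z-\lambda)\big)-U(z)&\notag\\
\ge\tfrac12\mathbb I_{\{\lambda\text{ good}\}}&-\mathbb I_{\{z\text{ unsettled}\}}-\tfrac{p_*}8 .\label{U2}
\end{align}

Modulo $1$, a leftward step of $T$ stays in $[0.79,0.9]$, where $H'=0$ and $G'\le0$. A rightward step avoids $[0.84,0.86]$, so $H'$ and $G'$ are non-negative along it. A step that ends at an unsettled point has length $a$ and lies where $G'=1$. This proves \eqref{U1}.

Next, the integer $\lfloor z+\lambda\rfloor+\lfloor z-\lambda\rfloor-2\lfloor z\rfloor$ is always at least $-1$. It is non-negative if the fractional part of $z$ is at least $1/2$. It is at least $1$ if that part is at least $5/8$ and $\lambda$ is good. Apply these facts to $z-s$, and average over $s\in[0,1/8]$. Since $G$ has oscillation less than $1$, we obtain \eqref{U2}.

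(b) \emph{The problem.} Set
$$K_1=\frac{32}{p_*},\quad q=\Big\lceil\frac8{p_*a}\Big\rceil,\quad\ell=\frac na,\quad b=\frac{nP}{a^2}.$$
The variables are $t$ and $z_{ij}$, for $i\le n$ and $j\le q$. Let $F_2=0$ and
$$F_1=-bt+\sum\nolimits_{i,j}\psi(z_{ij}),\qquad\theta_{ij}(x)=(t+z_{ij})/\ell .$$
Agent $i$ holds the $2q$ components $F_1\pm\ell^2\cos\theta_{ij}$. The regularity conditions for a motor hold. All gradients are bounded, so $\sup_k|\be^k|<\infty$ by \eqref{e0}.

Put $\lambda_{ij}^k=\sin\theta_{ij}(x_i^k)-\sin\theta_{ij}(\tau_i^k)$. When agent $i$ samples $j$ with sign $\sigma$, its noise is $-\sigma\ell\lambda_{ij}^k$ in the coordinates $t$ and $z_{ij}$, and zero elsewhere. In \eqref{mean}, it adds $\sigma\lambda_{ij}^k$ to the averages of both coordinates. We will use
\begin{equation}\label{small}
a\log(2n)=o(1),\qquad a^2/(nP)=o(1).
\end{equation}
The first holds because $n\le K_1/a^3$. The second holds because $a^2/(nP)=K_1^{2/3}(P/n)^{1/3}$.

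(c) \emph{One coordinate.} Fix $(i,j)$, and omit these indices from $z$, $\theta$ and $\lambda$. Let $I^k$ indicate that agent $i$ samples $j$ at time $k$. Then
$$\bar z^{k+1}=T(\bar z^k)+\varpi^k+\sigma^k\lambda^kI^k,\qquad|\varpi^k|\le Ca\min\{1,|\be_z^k|\},$$
where $\be_z^k$ is the disagreement in this coordinate. By \eqref{e0},
\begin{equation}\label{ez}
|\be_z^k|\le Ca+C\sqrt n\sum_{l\ge1}l\rho_0^lI^{k-l}.
\end{equation}
We have $\sum_l\min\{1,\sqrt n\,l\rho_0^l\}\le C\log(2n)$, and each $I^k$ has mean $1/q$. By \eqref{small},
\begin{equation}\label{pert}
\E|\varpi^k|\le Ca^2+Ca\log(2n)/q=o(1)/q .
\end{equation}

By \eqref{ez}, every entry of $\be_z^k$ is at most $Cn$ in absolute value. In the $t$-coordinate, only the noise contributes to \eqref{e0}. Its terms are orthogonal and bounded by $2\ell$, so every entry of $\be_t^k$ has $L^2$-norm at most $Ca\ell=Cn$. Thus $\|\theta(x_i^r)-\theta(\bar x^r)\|_2\le Ca$, also conditionally on the coins.

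The drift of $\bar t/\ell$ per iteration is $ab/\ell=P$. For $l\le7/P$, again conditionally on the coins,
$$\|\theta(\bar x^{r+l})-\theta(\bar x^r)-Pl\|_2\le C(\sqrt{nl}+al)/\ell=o(1)$$
by \eqref{small}. Lemma~\ref{phase} and Chebyshev's inequality show that $\lambda^k$ is good with probability at least $p_*/2$.

Apply \eqref{U1} at $\bar z^k$ and \eqref{U2} at $T(\bar z^k)$. The terms for unsettled points have a non-negative sum, because $p_*a/8\ge1/q$. With \eqref{pert}, this gives
$$\E[U(\bar z^{k+1})-U(\bar z^k)]\ge\frac1q\Big(\frac{p_*}4-\frac{p_*}8-o(1)\Big)\ge\frac{p_*}{16q}.$$

(d) \emph{Balance.} There are $nq$ such coordinates, and $\bar t$ has drift $ab$. The process $\sum_{i,j}U(\bar z_{ij}^k)-b\bar t^k$ therefore has bounded increments and drift at least
$$\frac{np_*}{16}-ab^2=\frac{np_*}{16}-\frac n{K_1}=\frac{np_*}{32}.$$
It differs from $F_1(\bar x^k)$ by a bounded amount. Lemma~\ref{lln} completes the proof.
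\end{proof}

\subsection{Proof of Proposition \ref{m2}}\label{ap3}
\begin{proof}
(a) \emph{The problem.} Let $\gamma\in(0,1]$ be a small constant, fixed in step (d). Constants $C$ below do not depend on $\gamma$. Set
$$K_2=\frac{160}{\gamma h_0p_*},\qquad b=\frac Pa=\frac{a^2}{K_2}.$$
Note that $n\ge1/P\ge a^{-3}$. The variables are $x=(t,u,z)\in\R\times\R\times\R^2$. Write $\alpha=\gamma u$ and
\begin{gather*}
\nu=(\cos\alpha,\sin\alpha),\qquad\nu^\perp=(-\sin\alpha,\cos\alpha),\\
S(z)=(\sin z^{(1)},\sin z^{(2)}).
\end{gather*}
Define
\begin{align*}
F_1&=b(2u-t),\qquad N=\sin t\,\langle S(z),\nu\rangle,\\
F_2&=\tfrac12|z|^2+\tfrac12\langle S(z),\nu\rangle\langle S(z),\nu^\perp\rangle .
\end{align*}
Every agent holds the two components $F\pm N$, and $\sigma_i^k$ denotes the sampled sign. The regularity conditions for a motor hold, and the noise is bounded by an absolute constant. Let $Q(\alpha,w)=\langle w,\nu\rangle^2-\langle w,\nu^\perp\rangle^2$. Then
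\begin{equation}\label{force}
\begin{gathered}
\partial_tF=-b,\qquad\partial_uF=2b-\tfrac\gamma2Q(\alpha,S(z)),\\
|\nabla_zF-z|\le\tfrac12|z| .
\end{gathered}
\end{equation}
We will show that the disagreement in $z$ points mainly along $\pm\nu$. This makes $Q$ positive on average and pushes $u$ uphill.

(b) \emph{Slow variables.} We have $|(I-J)\bv^k|\le C|\be^k|+C$. By \eqref{e0} and induction, $|\be^k|\le Ca$ on every run. The third derivatives of $F$ are bounded, so the average of the $\nabla_zF(x_i^k)$ is $\nabla_zF(\bar x^k)+\mathcal O(a^2)$. By \eqref{mean} and \eqref{force}, $|\bar z^k|\le C$ on every run, and
$$\E|\bar z^{k+1}|^2\le(1-a/2)\E|\bar z^k|^2+Ca^5+Ca^2/n .$$
In the window under consideration, this gives
\begin{equation}\label{zsmall}
\|\bar z^r\|_2\le Ca^2,\qquad\|\bz^r\|_2\le Ca .
\end{equation}
These bounds also hold conditionally on the coins. Now use \eqref{mean}, \eqref{force}, $|Q(\alpha,S(z))|\le|z|^2$ and $1/n\le P$. Under the same conditioning,
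\begin{align}
\|\bar t^{r+l}-\bar t^r-Pl\|_2&\le Ca\sqrt{Pl},\label{tmove}\\
\E|\bar\alpha^{r+l}-\bar\alpha^r|&\le C\gamma Pl+Ca\sqrt{Pl}.\label{amove}
\end{align}
For \eqref{amove}, the expected size of the drift per iteration is at most $a\gamma(2b+C\gamma a^2)=\gamma P(2+C\gamma K_2)\le C\gamma P$.

(c) \emph{The disagreement in $z$.} For $r'=r-A_j^r$, put
$$w_j^r=\sin\bar t^{r}\,\nu(\bar\alpha^r)-\sin\bar t^{r'}\nu(\bar\alpha^{r'}).$$
The map $\nabla_zN$ is Lipschitz and equals $\sin t\,\nu$ at $z=0$. Use $|\be|\le Ca$, \eqref{zsmall}, and the independence of $\{A_j^r=l\}$ from $\bx^{r-l}$. They show that the $z$-part of $\xi^r$ differs from the stack $(\sigma_j^rw_j^r)_j$ by at most $Ca$ in $L^2$.

Let $l_0=\lceil a^{-1/2}\rceil$ and $k'=k-l_0$, and write $w_j=w_j^{k'}$ and $\alpha'=\bar\alpha^{k'}$. The averages $\bar t$ and $\bar\alpha$ move by at most $Ca$ per iteration. An agent refreshes in $(k',k]$ with probability at most $Pl_0$. Hence, for $l\le l_0$,
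$$\|w_j^{k-l}-w_j\|_2\le C(al_0+\sqrt{Pl_0})=o(1).$$
In \eqref{e0}, the gradients $\nabla_zF(x_j)$ contribute $\mathcal O(a^2)$, and the terms with $l>l_0$ contribute $o(a)$. Together with \eqref{zsmall}, this proves $\|\bz^k-\zeta\|_2=o(a)$, where
$$\zeta_i=-a\sum_{l=1}^{l_0}\sum_{j=1}^n(C_l)_{ij}\,\sigma_j^{k-l}w_j .$$

The signs in this sum are independent of $\F_{k'}$. By the Khintchine inequality, $\E|\zeta_i|^4\le Ca^4$. The map $S$ is $1$-Lipschitz and satisfies $|S(z)-z|\le|z|^2$. The stack $(S(z_i^k))_i$ is therefore also within $o(a)$ of $\zeta$ in $L^2$. The stack $(\alpha_i^k-\alpha')_i$ has norm at most $Cal_0=o(1)$. The function $Q$ is a quadratic form in its second argument, with coefficients that are bounded and Lipschitz in $\alpha$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{Qmean}
\begin{aligned}
\avg\E Q(\alpha_i^k,S(z_i^k))&=\avg\E Q(\alpha',\zeta_i)+o(a^2)\\
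&=\frac{a^2}n\sum_{j=1}^nh_j\,\E Q(\alpha',w_j)+o(a^2),
\end{aligned}
\end{equation}
where $h_j=\sum_{l\le l_0}\sum_i(C_l)_{ij}^2\ge0$. Since $C_1=W^2-J$, Assumption~\ref{as2} yields
$$\frac1n\sum_{j=1}^nh_j\ge\frac{\|W^2\|_F^2-1}n\ge\frac{h_0}2$$
when $P$ is small.

(d) \emph{Balance.} With $r'=k'-A_j^{k'}$, the definition of $w_j$ gives
$$Q(\alpha',w_j)\ge(\sin\bar t^{k'}-\sin\bar t^{r'})^2-C\min\{1,|\alpha'-\bar\alpha^{r'}|\}.$$
By \eqref{tmove} and Lemma~\ref{phase}, the first term has mean at least $0.15p_*$. Apply \eqref{amove} conditionally on the coins, and use $P\,\E A_j^{k'}\le1+o(1)$. The subtracted term then has mean at most $C\gamma+o(1)$.

Fix $\gamma$ so small that $\E Q(\alpha',w_j)\ge p_*/8$ for all small $P$. Then \eqref{Qmean} is at least $h_0p_*a^2/20=8b/\gamma$. By \eqref{force},
$$\E[\bar u^{k+1}-\bar u^k]\ge a(4b-2b)=2P,\qquad\E[\bar t^{k+1}-\bar t^k]=P .$$
Thus $F_1(\bar x^k)$ has bounded increments and drift at least $3bP$. Lemma~\ref{lln} completes the proof.
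\end{proof}

\end{document}
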